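# Instance Dependent Bounds for Testing Monotone Samplers: The Cost of a Second Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Chakraborty, Pote, Sarkar and Sen test inverse transform samplers by controlling the uniform seed that the sampler transforms. For smooth targets, their tester has polylogarithmic cost. We determine how far this approach can go. Our samplers are promised to apply a coordinatewise monotone map to $d$ uniform seeds, possibly followed by a rejection step whose acceptance rate has a known positive lower bound. The tester may run the sampler on seeds of its choice.

With one seed, the cost of tolerant testing can be made independent of the target. With two or more seeds, it is polynomial for every target. For fixed $d\ge2$ and fixed accuracy, identity testing needs $\Omega(N^{(d-1)/(2d)})$ evaluations and tolerant testing needs $\Omega(N^{(d-1)/d}/\log N)$, where $N$ is the effective support size of the target. We give testers with the same exponents, with effective support measured at a smaller tail mass. For uniform, binomial, Poisson and geometric targets, the identity testing bounds match up to a constant factor when $d\ge3$. The remaining bounds match up to logarithmic factors.

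## 1 Introduction

A sampler is a program, so a tester can do more than watch its output. Since the work of Chakraborty and Meel (2019), sampler testers have used the program to draw conditional samples (Canonne, Ron and Servedio 2015; Chakraborty et al. 2016). This can reduce the cost of a test exponentially. With independent samples over $[n]$, identity testing costs $\Theta(\sqrt n)$ (Paninski 2008) and tolerant testing costs $\Theta(n/\log n)$ (Valiant and Valiant 2011a,b).

The interval conditioning oracle $\mathsf{ICOND}$ returns a sample conditioned on a chosen interval. With it, identity testing at fixed accuracy takes $\widetilde O(\log n)$ queries (Adar, Fischer and Levi 2024) and needs $\Omega(\log n/\log\log n)$ (Canonne, Ron and Servedio 2015). Tolerant testing takes $O(\log^2 n)$ queries (Adar 2025; see also Bhattacharyya et al. 2024).

Bhattacharyya et al. (2025), henceforth BCPSS, gave instance dependent bounds in this model. To distinguish distance $\varepsilon$ from distance $\eta$, their tester makes
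$$\widetilde O\Big((\eta-\varepsilon)^{-4}\ \mathbb E_{x\sim M}\big[\mathsf{tilt}_M(x)\log^2(1/M(x))\big]\Big)$$
queries. Here $M$ is the average of the unknown distribution and the target, and $\mathsf{tilt}$ is a smoothness parameter that equals 1 for the uniform distribution. They also showed how to obtain the oracle for an inverse transform sampler. Its output is a monotone function of a uniform seed, so restricting the output amounts to restricting the seed.

The resources behind their tool are therefore monotonicity and control of the seed. Many samplers have both but use several seeds. Sums, maxima and order statistics of inverse transform samplers are examples. So are differences, after reflecting a seed. *How cheaply can a sampler be tested once its seed is under control? Does polylogarithmic testing survive a second seed?*

For one seed, we remove both the tilt and the logarithms of probabilities from the cost. For two seeds the answer is negative: even the uniform distribution on $[n]$ needs $\Omega(n^{1/4})$ evaluations. We find the exact exponent for every fixed number of seeds.

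Several earlier ideas enter the proofs. The closest result to our one-seed tester is the $O((\eta-\varepsilon)^{-2})$ tester of Canonne and Rubinfeld (2014), which assumes an oracle for probability masses. Hiding data in antichains and counting grid cells along diagonals are classical in the search and integration of monotone functions (Linial and Saks 1985; Papageorgiou 1993). Effective support size appears in the instance-optimal bounds of Valiant and Valiant (2017). We also use collision statistics (Goldreich and Ron 2000), the second moment method for percolation on trees (Lyons 1992), and multilevel Monte Carlo (Giles 2008). We know of no earlier bounds for identity testing of monotone samplers with several chosen seeds.

**Organization.** Section 2 defines the model and Section 3 states the results. Section 4 gives the reduction behind the lower bounds, and Section 5 describes the testers for $d\ge2$. Section 6 treats one seed. Full proofs are in the supplementary material.

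## 2 Preliminaries

We write $z_+=\max\{z,0\}$, and $U_s$ is the uniform distribution on $[s]$. The total mass of a measure $\nu$ is $|\nu|$. Throughout, $Q$ is a known distribution on $\mathbb Z$ and $P$ is the output distribution of the sampler. We use
$$d_{\rm TV}(P,Q)=\sum_x(P(x)-Q(x))_+=1-\sum_x\min\{P(x),Q(x)\}.$$

**Definition 1 (Effective support size).** $N_\tau(Q)=\min\{|S|:Q(S)\ge1-\tau\}$.

**Definition 2 (Testing problems).** Let $0\le\varepsilon<\eta<1$. In both problems, the tester must reject if $d_{\rm TV}(P,Q)\ge\eta$.

- In $\mathsf{Tol}(\varepsilon,\eta)$, it must accept if $d_{\rm TV}(P,Q)\le\varepsilon$.
- In $\mathsf{Mul}(\varepsilon,\eta)$, it must accept if $|P(x)-Q(x)|\le2\varepsilon Q(x)$ for all $x$.

The answer must be correct with probability at least $2/3$.

These are the problems solved by $\mathsf{toltest}$ and $\mathsf{ERtoltest}$ in BCPSS. For $\varepsilon=0$, both are identity testing. A tester for $\mathsf{Tol}$ also solves $\mathsf{Mul}$.

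### 2.1 Monotone Samplers

**Definition 3 ($d$-seed sampler).** A $d$-seed sampler is a pair of measurable maps
$$f:[0,1]^d\to\mathbb Z\cup\{\pm\infty\},\qquad a:[0,1]^d\to[0,1],$$
where $f$ is finite almost everywhere and non-decreasing in each coordinate. The sampler draws a uniform $u$ and outputs $f(u)$ with probability $a(u)$. Otherwise it restarts. Thus $P=R/\alpha$, where
$$R(x)=\int_{f^{-1}(x)}a,\qquad \alpha=\int a.$$
The sampler is *rejection-free* if $a\equiv1$.

The geometric sampler studied by BCPSS is a rejection-free one-seed sampler. Their transformed rejection samplers for the binomial and Poisson distributions are one-seed samplers with rejection.

**Access to Samplers.** An *evaluation* at a chosen $u$ returns $f(u)$ and a fresh acceptance bit with mean $a(u)$. The tester knows $d$ and a bound $0<\alpha_0\le\alpha$. Its *cost* is the largest expected number of evaluations over all such samplers. Computation is free and arithmetic is exact.

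An ordinary sample from $P$ costs at most $1/\alpha_0$ evaluations in expectation. Running the sampler with its seed restricted to a box, as BCPSS do, can be simulated with one evaluation per attempt. Conversely, an evaluation is an attempt on a one-point box.

### 2.2 Distance Estimation from Samples

**Fact 1 (Valiant and Valiant 2011b).** For every fixed $\beta>0$, the total variation distance between two distributions on an $n$-element set can be estimated within $\beta$, with probability $0.9$, from $O(n/\log n)$ independent samples of each.

## 3 Our Contributions

Our main result is a lower bound that holds for each target separately. In Theorems 1 and 2, the constants depend only on the fixed parameters and not on $Q$.

**Theorem 1 (Lower bounds).** Fix $d\ge2$ and $0\le\varepsilon<\eta<\tau<1$. Let $Q$ be any distribution on $\mathbb Z$ with $N=N_\tau(Q)$ sufficiently large. Even for rejection-free $d$-seed samplers:

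- **(a)** $\mathsf{Mul}(\varepsilon,\eta)$ has cost $\Omega(N^{(d-1)/(2d)})$.
- **(b)** If $\varepsilon>0$, then $\mathsf{Tol}(\varepsilon,\eta)$ has cost $\Omega(N^{(d-1)/d}/\log N)$.

**Theorem 2 (Upper bounds).** Fix $d\ge2$, $\alpha_0>0$, $0\le\varepsilon<\eta<1$ and $0<\tau<\eta-\varepsilon$. Let $Q$ be any distribution on $\mathbb Z$, and put $N=\max\{3,N_\tau(Q)\}$. For $d$-seed samplers:

- **(a)** $\mathsf{Mul}(\varepsilon,\eta)$ has cost $O(N^{(d-1)/(2d)})$ if $d\ge3$, and $O(N^{1/4}\log^{3/2}N)$ if $d=2$.
- **(b)** $\mathsf{Tol}(\varepsilon,\eta)$ has cost $O((N/\log N)^{(d-1)/d})$.

**Theorem 3 (One seed).** Let $0\le\varepsilon<\eta<1$ and $\gamma=\eta-\varepsilon$. For every $Q$, and with absolute constants, the cost of $\mathsf{Tol}(\varepsilon,\eta)$ for one-seed samplers is:

- **(a)** $O(\eta/\gamma^2)$ without rejection. This is optimal if $\eta\le1/6$ and $Q=U_{2n}$ with $n$ sufficiently large.
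- **(b)** $O\big((\alpha_0\gamma)^{-2}\log^2(2/(\alpha_0\gamma))\big)$ with rejection.

For $Q=U_n$ and fixed $\alpha_0$ and $0<\varepsilon<\eta<1$, the bounds are as follows.

| Seeds | $\mathsf{Mul}$ | $\mathsf{Tol}$ |
|---|---|---|
| $1$ | $\Theta(1)$ | $\Theta(1)$ |
| $2$ | $\Omega(n^{1/4})$, $O(n^{1/4}\log^{3/2}n)$ | $\Omega(n^{1/2}/\log n)$, $O((n/\log n)^{1/2})$ |
| $d\ge3$ | $\Theta(n^{(d-1)/(2d)})$ | $\Omega(n^{1-1/d}/\log n)$, $O((n/\log n)^{1-1/d})$ |

The same table holds for binomial, Poisson and geometric targets of large variance, with $n$ replaced by the standard deviation. For these targets, $N_\tau$ has the order of the standard deviation for every fixed $\tau\in(0,1)$. For identity testing against an arbitrary target, the values of $\tau$ in Theorems 1 and 2 can both be taken arbitrarily close to $\eta$.

**Technical Novelty.** The bounds say that monotonicity saves exactly one of the $d$ dimensions. Divide the seed space into $m^d\approx N$ cells. Cells with the same coordinate sum are incomparable, so such a layer can hide an arbitrary string of length about $m^{d-1}$. We hide the same string in every layer, in a way that preserves distances for any target.

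For the upper bound, the seeds that produce a typical window of values of mass $1/m$ lie in $O(m^{d-1})$ cells. The birthday bound suggests inspecting only $m^{(d-1)/2}$ of them. The difficulty is that the location and shape of this region are unknown, and so is its mass. We search for it inside a random subtree of the dyadic decomposition of the seed space. The subtree is thick enough to control correlations for every shape. For $d\ge3$, the search costs of its levels form a geometric series, so no logarithm is lost.

**Notable Features of the Lower Bound.** The oracle construction of BCPSS has no efficient extension to two seeds.

**Corollary 4.** Fix $d\ge2$. Any implementation of $\mathsf{ICOND}$ from evaluations that works for all rejection-free $d$-seed samplers over $[n]$ needs $\Omega(n^{1-1/d}/\log^3n)$ expected evaluations per query in the worst case, even amortized.

BCPSS allow the tester to read the program. Under a standard complexity assumption, this does not remove the obstacle. Below, $\mathsf{NISZK}$ is the class of promise problems with non-interactive statistical zero-knowledge proofs.

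**Proposition 5.** Fix $0<\varepsilon<\eta<1$. Suppose $\mathsf{Tol}(\varepsilon,\eta)$ can be solved in randomized polynomial time for rejection-free two-seed samplers given as Boolean circuits, against closed-form targets of tilt at most 2. Then $\mathsf{NISZK}\subseteq\text{promise-}\mathsf{BPP}$.

## 4 Simulating Evaluations from Samples

For a string $y$ over $[s]$, let $p_y$ be the empirical distribution of its entries. The next lemma turns a string into a monotone sampler.

**Lemma 6 (Embedding).** Fix $d\ge2$, an integer $k\ge1$, and $0<\beta<\tau<1$. Suppose $N=N_\tau(Q)$ is sufficiently large. Then there is an integer $s=\Theta(N^{1-1/d})$ and, for each $y\in[s]^{ks}$, a rejection-free $d$-seed sampler $f_y$ with output distribution $P_y$, such that:

1. $f_y(u)$ depends on at most one entry of $y$, whose position is determined by $u$.
2. $(\tau-\beta)\,d_{\rm TV}(p_y,U_s)\le d_{\rm TV}(P_y,Q)\le d_{\rm TV}(p_y,U_s)$.

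If the entries of $y$ are independent samples, each evaluation can be answered with at most one new sample. Lower bounds for ordinary testing on $[s]$ therefore transfer. For tolerant testing we need the following bound at arbitrary fixed thresholds.

**Lemma 7.** Fix $0<\beta<1/2$. Distinguishing $d_{\rm TV}(p,U_s)\le\beta$ from $d_{\rm TV}(p,U_s)\ge1-\beta$ with probability $0.6$ requires $\Omega(s/\log s)$ independent samples from $p$.

This is a variant of the bound of Valiant and Valiant (2011a), and we claim no novelty for it. We include a proof by the moment matching method of Wu and Yang (2016).

## 5 Our Algorithms

Fix a smallest set $S$ with $Q(S)\ge1-\tau$, so that $|S|\le N$. Let $m=2^J$ with $J\ge1$. Each tester will specify $m$. An element $x\in S$ is *heavy* if $Q(x)>1/m$, and *light* otherwise. Fewer than $m$ elements are heavy.

Group the light elements from left to right into *windows*. Close a window when its $Q$-mass reaches $1/m$ or its size reaches $\lceil N/m\rceil$. This creates at most $2m$ windows. After adding empty windows at the end, we have $W_1,\dots,W_{2m}$ with
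$$Q(W_i)\le2/m,\qquad |W_i|\le\lceil N/m\rceil.$$
Fix a non-decreasing map $\iota:\mathbb Z\cup\{\pm\infty\}\to[2m]$ that equals $i$ on $W_i$.

### 5.1 The Window Search: $\mathsf{Scan}$

A *level-$j$ cube* is a closed dyadic cube of side $2^{-j}$ in $[0,1]^d$. Level-$J$ cubes are called *cells*. A cube with lowest corner $B^-$ and highest corner $B^+$ is *$i$-active* if
$$\iota(f(B^-))\le i\le\iota(f(B^+)).$$
This takes two evaluations to check. Every cube that meets $f^{-1}(W_i)$ is $i$-active, and so is the parent of an $i$-active cube.

Given $1=\sigma_0\ge\dots\ge\sigma_J>0$, mark each cube of level $j\ge1$ independently with probability $\sigma_j/\sigma_{j-1}$. The root is always marked. A cube is *retained* if it and all its ancestors are marked.

**Algorithm 1: $\mathsf{Scan}(i,\sigma)$**

1. Explore the dyadic tree from the root down to level $J$, expanding only retained $i$-active cubes.
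2. Evaluate one uniform seed in each retained $i$-active cell.
3. For $x\in W_i$, let $\widehat R(x)$ be the number of these evaluations that are accepted and have value $x$, divided by $\sigma_Jm^d$.

**Lemma 8.** Let $i$ be uniform in $[2m]$. For $0\le j\le J$, the expected number of $i$-active level-$j$ cubes is at most $(d+1)2^{(d-1)j}$. Hence $\mathsf{Scan}$ makes $O(\sum_j\sigma_j2^{(d-1)j})$ evaluations in expectation.

### 5.2 The Multiplicative Tester

Let $m\ge2$ be the least power of two with $m^d\ge N$. Set
$$\sigma_j=\min\Big\{1,\sqrt{m2^{-dj}/\theta_j}\Big\},\qquad \theta_j=\begin{cases}1/(J+1)&d=2,\\ 2^{-(J-j)/2}&d\ge3.\end{cases}\tag{1}$$
The $\theta_j$ are non-decreasing, are at most 1, and sum to at most 4. In particular, $\sigma_0=1$ and the $\sigma_j$ are non-increasing. Put $\Sigma=\sum_iP(W_i)^2$.

**Lemma 9 (Collisions from two scans).** Let $\phi\ge0$ satisfy $\phi(x)P(x)\le6$ for all light $x$. Draw $i$ uniformly from $[2m]$, and let $\widehat R,\widehat R'$ come from two independent runs of $\mathsf{Scan}(i,\sigma)$. Define
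$$Z_\phi=2m\sum_{x\in W_i}\phi(x)\widehat R(x)\widehat R'(x).$$
Then
$$\mathbb EZ_\phi=\alpha^2\sum_{x\text{ light}}\phi(x)P(x)^2,\qquad \mathbb EZ_\phi^2\le144(m\Sigma+6).$$

Merge all integers outside $S$ into one symbol $\star$. Define $g(p,q)=p\min\{p/q,6\}$ for $q>0$, and $g(p,0)=6p$. For a large absolute constant $C$, set
$$\xi=(\eta-\tau)^2-\varepsilon^2>0,\qquad k=\lceil C\sqrt m\rceil,\qquad t=\lceil C\alpha_0^{-4}\xi^{-2}\rceil.$$
Each use of $\widehat P,\widehat P'$ below refers to the empirical distributions of two fresh sets of $k$ ordinary samples.

**Algorithm 2: Tester for $\mathsf{Mul}(\varepsilon,\eta)$**

1. If $\sum_i\widehat P(W_i)\widehat P'(W_i)>9/m$, reject.
2. Let $\bar H$ be the average of $t$ independent copies of $\sum_{x\text{ heavy}}\widehat P(x)\widehat P'(x)/Q(x)$.
3. Let $\bar Z$ be the average of $t$ independent copies of $Z_{1/Q}$.
4. Let $\hat\alpha$ be the acceptance frequency of $t$ uniform evaluations, clipped to $[\alpha_0,1]$. Let $\hat p$ be the frequency of $\star$ in $t$ ordinary samples.
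5. Put $\widehat\Psi=\bar H+\bar Z/\hat\alpha^2+g(\hat p,Q(\star))$. Accept if and only if $\widehat\Psi\le1+4\varepsilon^2+2\xi$.

### 5.3 The Tolerant Tester

The tolerant tester uses a coarser grid, with $m^d\approx N/\log N$. For a constant number of random windows, it finds all the active cells. Uniform seeds in these cells give independent samples from the window, to which it applies Fact 1. The choice of $m$ balances the search cost $m^{d-1}$ against the estimation cost $N/(m\log N)$. Appendix D.2 gives the details.

## 6 Testing Inverse Transform Samplers

With one seed and no rejection, two evaluations give a coin whose bias is exactly the distance.

**Lemma 10.** Draw $u$ uniformly from $[0,1]$, and put $u'=u+Q(f(u))$. Then
$$\Pr[u'\le1\text{ and }f(u')=f(u)]=d_{\rm TV}(P,Q).$$

*Proof.* The set $f^{-1}(x)$ is an interval of length $P(x)$. The points that remain in it after a shift by $Q(x)$ have measure $(P(x)-Q(x))_+$. Sum over $x$. ∎

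BCPSS use $\varepsilon=0.01$, $\eta=0.5$ and failure probability $0.1$ in their experiments. At these parameters, eight evaluations suffice for a rejection-free sampler and any target. Toss the coin four times and reject on any head. The two error probabilities are at most $0.04$ and $1/16$.

With rejection, we locate $f^{-1}(x)$ to a precision proportional to $Q(x)$ and estimate the acceptance rate there. Appendix E shows that this cost is also independent of $Q$.

## 7 Conclusion

At fixed accuracy, seed control gives constant-cost testing for monotone samplers with one seed. With $d\ge2$ seeds, the cost is, up to logarithmic factors, that of ordinary testing on a domain of size $N^{1-1/d}$.

**Limitations of our work.** Monotonicity is a promise that the testers do not check. The lower bounds concern evaluations, and do not apply when an $\mathsf{ICOND}$ oracle is supplied separately. For $d\ge2$, we have not optimized the dependence on $d$, $\alpha_0$ or the accuracy. For irregular targets, the effective support sizes in Theorems 1 and 2 can differ substantially. For the uniform target, a factor $\log^{3/2}n$ remains for $\mathsf{Mul}$ with $d=2$, and a factor $\log^{1/d}n$ remains for $\mathsf{Tol}$. We have not implemented the testers.

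## References

- Adar, T. 2025. Tight simulation of a distribution using conditional samples. arXiv:2506.18444.
- Adar, T.; Fischer, E.; Levi, A. 2024. Improved bounds for high-dimensional equivalence and product testing using subcube queries. arXiv:2408.02347.
- Bhattacharyya, R.; Chakraborty, S.; Pote, Y.; Sarkar, U.; Sen, S. 2024. Testing self-reducible samplers. *AAAI*.
- Bhattacharyya, R.; Chakraborty, S.; Pote, Y.; Sarkar, U.; Sen, S. 2025. Instance dependent testing of samplers using interval conditioning. arXiv:2512.06458.
- Canonne, C.; Ron, D.; Servedio, R. 2015. Testing probability distributions using conditional samples. *SIAM J. Comput.*
- Canonne, C.; Rubinfeld, R. 2014. Testing probability distributions underlying aggregated data. arXiv:1402.3835.
- Chakraborty, S.; Fischer, E.; Goldhirsh, Y.; Matsliah, A. 2016. On the power of conditional samples in distribution testing. *SIAM J. Comput.*
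- Chakraborty, S.; Meel, K. 2019. On testing of uniform samplers. *AAAI*.
- Giles, M. 2008. Multilevel Monte Carlo path simulation. *Operations Research*.
- Goldreich, O.; Ron, D. 2000. On testing expansion in bounded-degree graphs. ECCC TR00-020.
- Goldreich, O.; Sahai, A.; Vadhan, S. 1999. Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK. *CRYPTO*.
- Linial, N.; Saks, M. 1985. Searching ordered structures. *J. Algorithms*.
- Lyons, R. 1992. Random walks, capacity and percolation on trees. *Ann. Probab.*
- Paninski, L. 2008. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
- Papageorgiou, A. 1993. Integration of monotone functions of several variables. *J. Complexity*.
- Valiant, G.; Valiant, P. 2011a. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
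- Valiant, G.; Valiant, P. 2011b. The power of linear estimators. *FOCS*.
- Valiant, G.; Valiant, P. 2017. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*
- Wu, Y.; Yang, P. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

# Supplementary Material

**Organization.** Appendix A proves two facts about ordinary samples. Appendix B analyzes the embedding and $\mathsf{Scan}$. Appendices C, D and E prove the three theorems, and Appendix F proves Corollary 4 and Proposition 5.

## A Extended Preliminaries

### A.1 Collision Statistics

Let $\widehat P,\widehat P'$ be independent empirical distributions of $k$ samples each. For finitely supported $\phi\ge0$, put $Y=\sum_x\phi(x)\widehat P(x)\widehat P'(x)$. We have
$$0\le\mathbb E[\widehat P(x)\widehat P(y)]\le P(x)P(y)+\mathbf 1_{x=y}P(x)/k.$$
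Squaring this bound and summing against $\phi(x)\phi(y)$ bounds $\mathbb EY^2$. This gives
$$\mathbb EY=\sum\phi P^2,\qquad \operatorname{Var}Y\le\frac2k\sum\phi^2P^3+\frac1{k^2}\sum\phi^2P^2.\tag{2}$$

### A.2 Proof of Lemma 7

Let $A\ge2$ be a large constant, let $L=\lceil2\log_2s\rceil$, and define
$$\omega(x)=x(1-x)(1-x/A)\prod_{j=1}^L\Big(1-\frac{x}{(Aj)^2}\Big).$$
Give each of its $L+3$ roots the weight $w(x)=1/\omega'(x)$. Lagrange interpolation shows that $\sum_xw(x)x^r=0$ for $0\le r\le L+1$. Direct differentiation gives, uniformly in $L$,
$$w(0)=1,\qquad w(1)=-1-O(1/A),\qquad 0<w(A)=O(1/A).$$
For the other roots, use
$$\prod_{i\in[L],\,i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(L-j)!\,(L+j)!}{2(L!)^2}\ge\frac12.$$
At $x=(Aj)^2$ this yields $|\omega'(x)|\ge\frac12(x-1)(x/A-1)\ge x^2/(8A)$. These roots therefore contribute $O(1/A)$ to $\sum_xx|w(x)|$.

Normalize the negative and positive parts of $w$ to obtain the laws of random variables $V$ and $V'$. Both lie in $[0,A^2L^2]$, and their first $L$ moments agree. For $A$ large enough,
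$$\mathbb E|V-1|\le\beta/2,\qquad \Pr[V'=0]\ge1-\beta/2.$$
In particular, their common mean is at least $3/4$.

Take independent copies $V_1,\dots,V_s$ of one of the two variables, and let $p(i)$ be proportional to $V_i$. By Chebyshev's inequality, the following hold with probability $1-o(1)$:

- In both cases, $\sum_iV_i\ge s/2$.
- For copies of $V$, we have $d_{\rm TV}(p,U_s)\le\frac1s\sum_i|V_i-1|\le\beta$.
- For copies of $V'$, at least $(1-\beta)s$ of the $V_i$ vanish, so $d_{\rm TV}(p,U_s)\ge1-\beta$.

Draw independent Poisson counts with means $\lambda V_i$, where $\lambda=1/(4eA^2L)$. A count equals $n$ with probability
$$\sum_{r\ge n}(-1)^{r-n}\binom rn\frac{\mathbb E(\lambda V_i)^r}{r!}.$$
Since $\lambda V_i\le L/(4e)$, the two possible laws of one count have $\ell_1$ distance at most
$$\sum_{r>L}\frac{(L/(2e))^r}{r!}\le\sum_{r>L}2^{-r}\le s^{-2}.$$
The two laws of the count vector are thus within distance $1/s$.

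Given the $V_i$ and the total count, a random ordering of the counted symbols is a sequence of independent samples from $p$. The total is at least $\lambda s/4$ with probability $1-o(1)$. A tester using at most $\lambda s/4$ samples would therefore distinguish the two laws with advantage $0.2-o(1)$, a contradiction. ∎

## B Correctness Proofs of Subroutines

### B.1 Proof of Lemma 6

Set
$$m=\lfloor(\beta N/4)^{1/d}\rfloor,\qquad s=\lfloor\beta m^{d-1}/(2dk)\rfloor.$$
Call an element *small* if its $Q$-mass is at most $1/N$. Fewer than $N$ elements are not small. By the definition of $N$, the small elements have total mass greater than $\tau$.

**Construction.** Partition $[0,1]^d$ into $m^d$ equal half-open cells, closed at the upper faces of the cube. Index them by $z\in\{0,\dots,m-1\}^d$. A *layer* consists of the cells with a given value of $\sum_iz_i$.

List the cells layer by layer, in increasing order of this sum. Cut $Q$ from left to right into $m^d$ slices of mass $m^{-d}$, splitting atoms where necessary. Assign the slices to the cells in order.

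Divide each layer into *blocks* of $ks$ consecutive cells, leaving fewer than $ks$ cells unused. There are at most $dm$ layers, so the unused cells have total volume at most $dm\cdot ks/m^d\le\beta/2$.

For a block $b$, let $Q_b$ be the sum of its slices. Write $Q_b=H_b+L_b$, where $L_b$ is the restriction to small elements. Cut $L_b$ from left to right into slices $L_{b,1},\dots,L_{b,s}$ of equal mass. Give the $\ell$-th cell of block $b$ the probability distribution
$$\frac{H_b+sL_{b,y_\ell}}{|Q_b|}.$$
Give each unused cell its own slice, normalized. On every cell, define $f_y$ by applying the quantile function of that cell's distribution to the rescaled first coordinate. At 0 and 1, the quantile function is the infimum and the supremum of the support. Property 1 is immediate.

**Monotonicity.** The map is monotone within each cell. If $u\le v$ lie in different cells, then $v$ lies in a strictly later layer. Each layer uses only values from its own slices, so $f_y(u)\le f_y(v)$.

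**Distance.** Block $b$ contributes $H_b+\sum_rs\,p_y(r)L_{b,r}$ to $P_y$. Therefore
$$P_y-Q=\sum_b\sum_{r=1}^s(s\,p_y(r)-1)L_{b,r}.$$
The triangle inequality gives $\|P_y-Q\|_1\le\|p_y-U_s\|_1$.

For the other direction, the slices $L_{b,r}$ are ordered from left to right. Each can share only the two extreme elements of its support with other slices, and these elements are small. So $L_{b,r}$ has mass at least $|L_b|/s-2/N$ on elements that belong to no other slice. If there are $B$ blocks, then
$$\|P_y-Q\|_1\ge\|p_y-U_s\|_1\Big(\sum_b|L_b|-\frac{2sB}{N}\Big).$$
Finally, $\sum_b|L_b|\ge\tau-\beta/2$ and $2sB/N\le2m^d/N\le\beta/2$. ∎

### B.2 Proof of Lemma 8

Partition the level-$j$ cubes into maximal chains in the direction $(1,\dots,1)$. Every chain starts at a cube touching a face $\{u_r=0\}$, so there are at most $d2^{(d-1)j}$ chains.

A cube $B$ is active for exactly $1+\iota(f(B^+))-\iota(f(B^-))$ indices. Along a chain, the highest corner of one cube is the lowest corner of the next. The differences therefore telescope to at most $2m$. Since $2^j\le m$, the expected number of active cubes is at most
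$$\frac{2^{dj}+2m\cdot d2^{(d-1)j}}{2m}\le(d+1)2^{(d-1)j}.$$
A level-$j$ cube is retained with probability $\sigma_j$, independently of $i$. Each retained active cube accounts for at most $2^{d+1}$ further evaluations. ∎

### B.3 Proof of Lemma 9

For a cell $c$, put $\mu(c,x)=\int_{c\cap f^{-1}(x)}a$. Then
$$\sum_c\mu(c,x)=R(x),\qquad \sum_x\mu(c,x)\le m^{-d}.$$
If $c$ is not $i$-active, then $\mu(c,x)=0$ for $x\in W_i$. Hence $\mathbb E[\widehat R(x)\mid i]=R(x)$ for $x\in W_i$. The two scans are independent given $i$, which gives the formula for $\mathbb EZ_\phi$.

Let $c\wedge e$ be the level of the last common ancestor of cells $c$ and $e$, with $c\wedge c=J$. Both cells are retained with probability $\sigma_J^2/\sigma_{c\wedge e}$. Separating the terms with $c=e$, we get for $x,y\in W_i$
$$M(x,y):=\mathbb E[\widehat R(x)\widehat R(y)\mid i]\le\sum_{c,e}\frac{\mu(c,x)\mu(e,y)}{\sigma_{c\wedge e}}+\mathbf 1_{x=y}\frac{R(x)}{\sigma_Jm^d}.$$
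By Cauchy–Schwarz,
$$M(x,y)^2\le2R(x)R(y)\Bigg[\sum_{c,e}\frac{\mu(c,x)\mu(e,y)}{\sigma_{c\wedge e}^2}+\frac{\mathbf 1_{x=y}}{\sigma_J^2m^{2d}}\Bigg].$$
Independence of the scans gives $\mathbb EZ_\phi^2=2m\sum_i\sum_{x,y\in W_i}\phi(x)\phi(y)M(x,y)^2$. Since $\phi R\le\phi P\le6$,
$$\mathbb EZ_\phi^2\le144\Bigg[m\sum_i\sum_{x,y\in W_i}\sum_{c,e}\frac{\mu(c,x)\mu(e,y)}{\sigma_{c\wedge e}^2}+\frac{mN}{\sigma_J^2m^{2d}}\Bigg].\tag{3}$$

By (1), we have $\sigma_j^{-2}\le1+\theta_j2^{dj}/m$. Substitute this into the first term in the brackets of (3). The summand 1 contributes $m\sum_iR(W_i)^2\le m\Sigma$.

For the other summand, note that $\sum_i\sum_{x,y\in W_i}\mu(c,x)\mu(e,y)\le m^{-2d}$ for each pair of cells. At most a $2^{-dj}$ fraction of the $m^{2d}$ pairs have $c\wedge e=j$. This summand therefore contributes at most $\sum_j\theta_j\le4$.

Since $N\le m^d$ and $\theta_J\le1$, the last term of (3) is at most $m^{1-d}(1+m^{d-1})\le2$. ∎

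## C Proof of Our Main Result: Theorem 1

Choose $0<\beta<\min\{\tau,1/2\}$ with $(\tau-\beta)(1-2\beta)\ge\eta$. For part (b), also require $2\beta\le\varepsilon$.

Given a tester of cost $q$, stop it after $q'=\lceil100q\rceil$ evaluations. By Markov's inequality, its success probability falls by at most $0.01$. On the sampler $f_y$, it now reads at most $q'$ entries of $y$.

**Part (a).** Apply Lemma 6 with $k=1$, and consider two random strings.

- The first is a uniformly random permutation of $[s]$. It gives $P_y=Q$.
- For the second, choose a uniformly random subset of $[s]$ of size $r=\lfloor\beta s\rfloor$, and draw the entries independently and uniformly from it. Then $d_{\rm TV}(p_y,U_s)\ge1-\beta$, so $d_{\rm TV}(P_y,Q)\ge\eta$.

We may assume that $q'\le r$ and that exactly $q'$ distinct positions are read. Both strings are exchangeable, so the law of the answers does not depend on how the positions are chosen.

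The first string gives a uniform sequence of distinct symbols. The second gives the same law, conditioned on no repetition. A repetition has probability at most $q'^2/(2r)$. Distinguishing the strings therefore requires $q'=\Omega(\sqrt s)=\Omega(N^{(d-1)/(2d)})$.

**Part (b).** Apply Lemma 6 with $k=\lceil(50/\beta)^2\rceil$. Given samples from a distribution $p$ on $[s]$, let $y$ consist of $ks$ independent samples, each drawn when it is first needed.

Cauchy–Schwarz gives $\mathbb E\,d_{\rm TV}(p_y,p)\le1/(2\sqrt k)$. Hence $d_{\rm TV}(p_y,p)\le\beta$ with probability at least $0.99$. On this event:

- If $d_{\rm TV}(p,U_s)\le\beta$, then $d_{\rm TV}(P_y,Q)\le2\beta\le\varepsilon$.
- If $d_{\rm TV}(p,U_s)\ge1-\beta$, then $d_{\rm TV}(P_y,Q)\ge(\tau-\beta)(1-2\beta)\ge\eta$.

The tester thus solves the problem of Lemma 7 with $q'$ samples and success probability above $0.6$. It follows that $q'=\Omega(s/\log s)=\Omega(N^{(d-1)/d}/\log N)$. ∎

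## D Proof of Theorem 2

### D.1 Analysis of the Multiplicative Tester

Define
$$\Psi=\sum_{x\in S\cup\{\star\}}g(P(x),Q(x)),\qquad \phi(x)=\min\{1/Q(x),\,6/P(x)\}\quad(x\in S),$$
with $6/0=\infty$. Then $\phi P\le6$ and $\phi P^2=g(P,Q)$ on $S$.

Let $\widehat\Psi_\phi$ be the statistic of Algorithm 2 computed from the same data, with $1/Q$ replaced by $\phi$ in steps 2 and 3. It is used only in the analysis. All terms are nonnegative, so $\widehat\Psi\ge\widehat\Psi_\phi$.

**Claim 11.** If $\Sigma\le6/m$, step 1 passes with probability at least $0.9$. If $\Sigma>12/m$, it rejects with probability at least $0.9$.

*Proof.* Apply (2) with the windows as symbols and unit weights. The statistic has mean $\Sigma$ and variance at most $2\Sigma^{3/2}/k+\Sigma/k^2$. With $\Sigma_*=\max\{\Sigma,6/m\}$, this variance is $O(\Sigma_*^2/C)$. For large $C$, the error is at most $\Sigma_*/5$ with probability $0.9$. Both statements follow. ∎

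**Claim 12.** If $\Sigma\le12/m$, then $|\widehat\Psi_\phi-\Psi|\le\xi$ with probability at least $0.9$.

*Proof.* Split $\Psi$ into its heavy part, its light part $\Psi_{\rm light}\le6$, and the term for $\star$.

By (2), each copy of the heavy statistic is unbiased for the heavy part and has variance at most $72/k+36m/k^2=O(1)$. By Lemma 9, each copy of $Z_\phi$ has mean $\alpha^2\Psi_{\rm light}$ and second moment $O(1)$. Also,
$$\Big|\frac{\bar Z_\phi}{\hat\alpha^2}-\Psi_{\rm light}\Big|\le\frac{|\bar Z_\phi-\alpha^2\Psi_{\rm light}|+12|\hat\alpha-\alpha|}{\alpha_0^2}.$$
Finally, $g(\cdot,q)$ is 12-Lipschitz for every $q\ge0$. The total root mean square error is therefore $O(\alpha_0^{-2}t^{-1/2})=O(\xi/\sqrt C)$. Apply Markov's inequality to the squared error. ∎

**Completeness.** Suppose $|P-Q|\le2\varepsilon Q$ pointwise. Then $P\le3Q$, so $\Sigma\le\max_iP(W_i)\le6/m$. Moreover, $\phi=1/Q$ on $S$, so $\widehat\Psi=\widehat\Psi_\phi$. Summing over the symbols of $S\cup\{\star\}$ with positive $Q$-mass,
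$$\Psi=\sum\frac{P^2}{Q}=1+\sum\frac{(P-Q)^2}{Q}\le1+4\varepsilon^2.$$
By Claims 11 and 12, the tester accepts with probability at least $0.8$.

**Soundness.** Suppose $d_{\rm TV}(P,Q)\ge\eta$. If $\Sigma>12/m$, Claim 11 suffices, so assume otherwise.

Let $\Delta$ be the distance between $P$ and $Q$ after merging into $\star$. Since $d_{\rm TV}=\sum(Q-P)_+$ and $Q(\star)\le\tau$, we have $\Delta\ge\eta-\tau$. For all $p,q\ge0$ and $0\le\lambda\le2$,
$$g(p,q)-2p+q\ge2\lambda|p-q|-\lambda^2q.\tag{4}$$
Indeed, if $q>0$ and $p\le6q$, the left side is $(p-q)^2/q$, and (4) follows by completing the square. Otherwise the left side is $4p+q\ge4|p-q|$.

Sum (4) over $S\cup\{\star\}$ with $\lambda=2\Delta$. This gives
$$\Psi\ge1+4\Delta^2\ge1+4\varepsilon^2+4\xi.$$
With probability at least $0.9$, we get $\widehat\Psi\ge\widehat\Psi_\phi\ge1+4\varepsilon^2+3\xi$, and the tester rejects.

**Query Complexity.** Steps 1, 2 and 4 cost $O(\sqrt m)$, and step 3 makes $O(1)$ scans. By Lemma 8 and (1), the expected cost of a scan is at most a constant times
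$$\sqrt m\sum_{j=0}^J2^{(d/2-1)j}\theta_j^{-1/2}.$$
For $d=2$, this equals $\sqrt m\,(J+1)^{3/2}$. For $d\ge3$, it equals
$$m^{(d-1)/2}\sum_{j=0}^J2^{-(d/2-5/4)(J-j)}=O(m^{(d-1)/2}).$$
Since $m\le2N^{1/d}$, part (a) follows. ∎

### D.2 Analysis of the Tolerant Tester

Put $\Gamma=\sum_{x\in S}\min\{P(x),Q(x)\}$. Then
$$1-d_{\rm TV}(P,Q)-\tau\le\Gamma\le1-d_{\rm TV}(P,Q).$$
It suffices to estimate $\Gamma$ within $4\beta$, where $\beta=(\eta-\varepsilon-\tau)/10$. If $N$ is bounded, a constant number of ordinary samples does this.

Otherwise, let $m$ be the least power of two with $m^d\ge N/\log N$. Each of the following five steps succeeds with probability at least $0.95$.

1. Estimate the heavy part of $\Gamma$ within $\beta$, using the empirical distribution of $O(m/\beta^2)$ ordinary samples.

2. From $O(1)$ evaluations, obtain $\hat\alpha\in[\alpha_0,1]$ with $|\alpha/\hat\alpha-1|\le\beta/4$.

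3. Draw $t=O(\beta^{-2})$ uniform window indices. The numbers
$$Y_i=2m\sum_{x\in W_i}\min\{P(x),Q(x)\}$$
lie in $[0,4]$, and their mean is the light part of $\Gamma$. Their average over the drawn indices is within $\beta$ of this mean.

4. For each drawn $i$, run the search of $\mathsf{Scan}$ with all $\sigma_j=1$. Let $V_i$ be the union of the active cells. By Lemma 8, the expected volume of $V_i$ is at most $(d+1)/m$. By Markov's inequality and a union bound, all these volumes are at most $v=20t(d+1)/m$. Stop and reject if this fails.

5. For each drawn $i$, consider the following experiment. With probability $\operatorname{vol}(V_i)/v$, evaluate a uniform seed in $V_i$, and output the value if it is accepted and lies in $W_i$. In all other cases, output $\bot$.

   The resulting distribution $D_i$ has mass $\alpha P(x)/v$ at each $x\in W_i$. Let $D_i'$ have mass $\hat\alpha Q(x)/v$ at each $x\in W_i$, and its remaining mass at a different symbol $\bot'$. This is a distribution because $Q(W_i)\le2/m\le v$. Now
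$$Y_i':=\frac{2mv}{\hat\alpha}\big(1-d_{\rm TV}(D_i,D_i')\big)=2m\sum_{x\in W_i}\min\Big\{\frac{\alpha}{\hat\alpha}P(x),\,Q(x)\Big\}.$$
By step 2, $|Y_i'-Y_i|\le\beta$. The factor $2mv/\hat\alpha$ is bounded by a constant. Use Fact 1 and median amplification to estimate all the $Y_i'$ within $\beta$.

Add the average of the estimates from step 5 to the estimate from step 1. The total error is at most $4\beta$ with probability at least $0.75$.

**Query Complexity.** Step 1 costs $O(m)$, and step 4 costs $O(m^{d-1})$ in expectation. In step 5, the distributions live on at most $\lceil N/m\rceil+2$ symbols, and $\log(N/m)=\Theta(\log N)$. This step therefore costs $O(N/(m\log N))=O(m^{d-1})$. The total is $O((N/\log N)^{(d-1)/d})$. ∎

## E Proof of Theorem 3

### E.1 Samplers without Rejection

Toss the coin of Lemma 10 a total of $k=\lceil12\eta/\gamma^2\rceil$ times. Reject if the frequency of heads exceeds $(\varepsilon+\eta)/2$. The worst cases are biases $\varepsilon$ and $\eta$. In both, Chebyshev's inequality bounds the error probability by $4\eta/(k\gamma^2)\le1/3$.

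The lower bound is a reduction from coin estimation, as in Canonne and Rubinfeld (2014). Split $[0,1]$ into $n$ equal intervals, and take bits $b_1,\dots,b_n$. On the $i$-th interval, output $2i$ if $b_i=1$. Otherwise, output $2i-1$ on the left half and $2i$ on the right half. This sampler is monotone, and its distance from $U_{2n}$ is $\sum_ib_i/(2n)$.

Draw the bits independently with mean $p_0=(2\varepsilon-\gamma)_+$, or with mean $p_1=2\eta+\gamma\le1/2$. As $n\to\infty$, the distance is respectively at most $\varepsilon$ or at least $\eta$, with probability tending to 1.

An evaluation reveals at most one bit. The Kullback–Leibler divergence per bit is at most
$$\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{16\gamma^2}{\eta}.$$
Truncate the tester as in Appendix C. The chain rule and Pinsker's inequality then give cost $\Omega(\eta/\gamma^2)$. ∎

### E.2 Samplers with Rejection

Put $\beta=\alpha_0\gamma/20$. With $O(\beta^{-2})$ evaluations, obtain $\hat\alpha\in[\alpha_0,1]$ such that $|\hat\alpha-\alpha|\le\beta$ with probability $0.9$. Condition on this estimate, and define
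$$\Delta=\sum_x\big(R(x)-\hat\alpha Q(x)\big)_+.$$
Then $|\Delta-\hat\alpha\,d_{\rm TV}(P,Q)|\le2\beta$. An estimate of $\Delta$ within $3\beta$, divided by $\hat\alpha$, therefore gives the distance within $\gamma/4$.

**One trial.** A trial produces a coin of unknown bias $b$ and a known threshold $c$. Draw a uniform $u$, and put $x=f(u)$ and $q=\hat\alpha Q(x)$. Let $h(x)$ be the length of the interval $f^{-1}(x)$.

Call $x$ *wide* if $q=0$ or if $f^{-1}(x)$ contains two integer multiples of $q/\beta$. This property depends only on $x$. It can be decided by evaluating $f$ at the two nearest multiples on each side of $u$, omitting those outside $[0,1]$.

- *If $x$ is wide*, use the acceptance bit at $u$ as the coin, and put $c=0$. The contribution of $x$ to $\mathbb E(b-c)_+$ is $R(x)$. This differs from $(R(x)-q)_+$ by at most $q\le\beta h(x)$.

- *If $x$ is not wide*, then $h(x)\le2q/\beta$. Two binary searches starting from $u\pm2q/\beta$ use $O(\log(1/\beta))$ evaluations to find an interval $D$ with
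$$f^{-1}(x)\subseteq D\subseteq[0,1],\qquad |D|\le h(x)+\beta q.$$
To toss the coin, evaluate a uniform point of $D$, and report heads if it is accepted with value $x$. Thus $b=R(x)/|D|$. Put $c=q/|D|$.

  If $R(x)\le q$, the contribution of $x$ is zero. Otherwise $h(x)>q$, so $1-\beta\le h(x)/|D|\le1$. In both cases, the contribution is within $\beta h(x)$ of $(R(x)-q)_+$.

Since $\sum_xh(x)=1$, we conclude that $|\mathbb E(b-c)_+-\Delta|\le\beta$.

**Multilevel estimation.** In a trial, let $\hat b_j$ be the frequency of heads in the first $2^j$ tosses. Put $Y_j=(\hat b_j-c)_+$ and $Y_{-1}=0$. Then
$$\mathbb E\big(Y_j-(b-c)_+\big)^2\le2^{-j}/4,\qquad\text{so}\qquad \mathbb E(Y_j-Y_{j-1})^2\le2^{1-j}.$$
Let $L=\lceil2\log_2(1/\beta)\rceil$. For each $0\le j\le L$, average $Y_j-Y_{j-1}$ over
$$n_j=\lceil20(L+1)2^{-j}\beta^{-2}\rceil$$
fresh trials, and add the averages.

The sum has mean $\mathbb EY_L$, which is within $2\beta$ of $\Delta$. Its variance is at most $\beta^2/10$. It is therefore within $3\beta$ of $\Delta$ with probability at least $0.9$.

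**Query Complexity.** The number of evaluations is $\sum_{j\le L}n_j(2^j+O(L))=O(L^2/\beta^2)$. ∎

## F Proofs of the Consequences

**Proof of Corollary 4.** At fixed accuracy, the distance from $U_n$ can be estimated with $O(\log^2n)$ interval queries (Adar 2025). An implementation with amortized cost $c$ would thus give a tolerant tester of cost $O(c\log^2n)$ for samplers over $[n]$. For $Q=U_n$, all samplers in the proof of Theorem 1(b) take values in $[n]$. Hence $c\log^2n=\Omega(n^{1-1/d}/\log n)$. ∎

**Proof of Proposition 5.** The following problem is complete for $\mathsf{NISZK}$ (Goldreich, Sahai and Vadhan 1999). Given a circuit $G$ with $\ell$ output bits, decide whether the distance $\delta_G$ of its output from uniform is below $1/\ell$ or above $1-1/\ell$. Instances with bounded $\ell$ can be solved by sampling, so assume that $\ell$ is large.

View $G$ as a map from $\{0,\dots,M-1\}$ to $\{0,\dots,2^\ell-1\}$. Let $m=KM$, where $K$ is a large constant power of two. The two seeds select uniform integers $i,j\in\{0,\dots,m-1\}$, and the sampler outputs
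$$F(i,j)=2^\ell(i+j)+G(i\bmod M).$$
Increasing $i$ or $j$ by one raises the first term by $2^\ell$, while the second term falls by at most $2^\ell-1$. So $F$ is monotone.

Let $Q$ be the law of $2^\ell(i+j)+V$, where $V$ is an independent uniform $\ell$-bit integer. Neighboring masses in its support differ by a factor of at most 2, which bounds its tilt by 2.

Given $i+j=z$, the integer $i$ is uniform on some number $n_z$ of consecutive integers. Hence $i\bmod M$ is within distance $M/n_z$ of uniform. Each of the $2m-1$ values of $z$ has probability $n_z/m^2$, so
$$|d_{\rm TV}(P,Q)-\delta_G|\le2M/m=2/K.$$
For $K$ and $\ell$ large enough, a tester for $\mathsf{Tol}(\varepsilon,\eta)$ decides the instance. ∎
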